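\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{\emph{Proof of #1.}}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}
\title{A short proof of the invariance principle\\ for Studentized $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Nasari showed that a $U$-statistic process, Studentized by the jackknife, is uniformly close in probability to a Wiener process when the kernel has a moment of order $5/3$ and its projection is attracted to the normal law. We give a short proof for kernels of every order. The square root of the jackknife variance is a seminorm in the kernel, so the linear part can be split off by the triangle inequality. One elementary estimate and one truncation then dispose of the remainder in both the numerator and the denominator. The argument needs only a moment of order $4/3$.
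\end{abstract}

\section{Introduction and Background}

Fix $m\geq1$, i.i.d.\ real random variables $X_1,X_2,\ldots$, and a symmetric Borel function $h:\mathbb{R}^m\to\mathbb{R}$ for which $h(X_1,\ldots,X_m)$ has a finite mean $\theta$. For a set $I=\{i_1,\ldots,i_m\}$ of $m$ indices write $h_I=h(X_{i_1},\ldots,X_{i_m})$. Hoeffding's $U$-statistic \cite{hoef} and the projection of its kernel are
\[
U_n=\binom nm^{-1}\sum_{I\subset\{1,\ldots,n\},\ |I|=m}h_I,
\qquad
\tilde h_1(x)=\E h(x,X_2,\ldots,X_m)-\theta .
\]
The variables $Y_i=\tilde h_1(X_i)$ are i.i.d.\ and centered. Put $S_0=0$ and
\[
S_n=\sum_{i=1}^nY_i,\qquad V_n^2=\sum_{i=1}^nY_i^2,\qquad
s_n^2=\frac1{n-1}\sum_{i=1}^n\Big(Y_i-\frac{S_n}{n}\Big)^2 .
\]
We write $[\,\cdot\,]$ for the integer part and $\rho$ for the uniform distance on $D[0,1]$. A ratio with zero denominator is read as $0$.

\head{Definition.} We say that $Y_1$ belongs to the domain of attraction of the normal law, $Y_1\in DAN$, when $(S_n-a_n)/B_n\to_dN(0,1)$ for some constants $a_n$ and $B_n>0$. This forces $0<\E Y_1^2\leq\infty$.

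\medskip
Apart from textbook facts, our proofs quote only the following theorem on i.i.d.\ sums, due to Cs\"org\H{o}, Szyszkowicz and Wang \cite[Theorem 1]{csw03}.

\head{Theorem A.} \emph{Let $Y_1,Y_2,\ldots$ be i.i.d.\ with $\E Y_1=0$ and $Y_1\in DAN$. The sequence can be realized on a probability space carrying a standard Wiener process $\{W(t),\,t\geq0\}$ for which}
\[
\sup_{0\leq t\leq1}\left|\frac{S_{[nt]}}{V_n}-\frac{W(nt)}{\sqrt n}\right|=o_P(1).
\]

For $U$-statistics with square integrable kernels, the invariance principle goes back to Miller and Sen \cite{ms}, and consistency of the jackknife variance to Arvesen \cite{arv}. Nasari \cite{nas09a} obtained the non-Studentized invariance principle assuming $Y_1\in DAN$ and integrability of $|h|^{4/3}\log|h|$. In \cite{nas09b} he Studentized it under a moment of order $5/3$, the condition used in \cite{csw08} for changepoint processes of order two. A weighted version appeared in \cite{nas14}; our comparisons are with the text of \cite{nas09b} only. The exponent $5/3$ also occurs in the recent Berry--Esseen bound of Jing, Liu, Wang and Zhou \cite{jlwz}, where $m=2$ and $\E|Y_1|^3<\infty$.

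The proof in \cite{nas09b} takes the numerator from \cite{nas09a}, which itself rests on the i.i.d.\ approximation above. For the denominator it expands the squares in the jackknife variance. This produces nonsymmetric product kernels in up to $2m-1$ variables. These are decomposed into degenerate components, and the components are treated case by case with different truncations. We remove the linear part of the kernel \emph{before} squaring. No product kernel then has to be decomposed, and the estimate that handles the denominator handles the numerator too.

\head{Remark 1.} The individual devices are known. The projection and the counting of overlapping index sets are Hoeffding's \cite{hoef}. Truncation at the scale $n^{3/2}$, with second moments below the cut and first moments above it, is used for a numerator of order two in \cite[Lemma 1]{csw08}. The reverse martingale property of $U$-statistics is due to Hoeffding and to Berk \cite{berk}, and is a standard tool for their invariance principles \cite{loy,ms}. For square integrable kernels, jackknife-type sums of squares are split into a linear part and a negligible remainder in, for example, \cite{pms} and \cite[Lemma A.1]{jue}. The point of this note is that the seminorm property lets the truncation argument act directly on the jackknife.

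\section{Statement of the results}

For $n>m$, let $U^i_{n-1}$ denote the $U$-statistic of the sample $X_1,\ldots,X_n$ with $X_i$ deleted. Set
\[
J_n=\Big((n-1)\sum_{i=1}^n(U^i_{n-1}-U_n)^2\Big)^{1/2},
\]
and define the Studentized process by
\[
Z_n(t)=\begin{cases}
0,&0\leq t<m/n,\\[4pt]
\dfrac{[nt]\,(U_{[nt]}-\theta)}{\sqrt n\,J_n},&m/n\leq t\leq1.
\end{cases}
\]

\head{Remark 2.} This is the process $[nt]U^{stu}_{[nt]}$ of \cite{nas09b}, with a misprint corrected: the definition printed there omits the factor $\sqrt n$. That factor is needed, since without it the value at $t=1$ for $m=1$, $h(x)=x$ would be $\sqrt n$ times Student's statistic. The derivation in \cite{nas09b}, which combines Theorem B and Corollary 1 of that paper, leads to exactly our $Z_n$.

\head{Main Theorem.} \emph{Suppose that}
\begin{itemize}
\item[(a)] $\E|h(X_1,\ldots,X_m)|^{4/3}<\infty$ \emph{and} $\tilde h_1(X_1)\in DAN$.
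\end{itemize}
\emph{Then the following hold as $n\to\infty$.}
\begin{itemize}
\item[(b)] $Z_n(t_0)\to_dN(0,t_0)$ \emph{for each} $t_0\in(0,1]$.
\item[(c)] \emph{$Z_n\to_dW$ on $(D[0,1],\rho)$, with $W$ a standard Wiener process.}
\item[(d)] \emph{The sequence $X_1,X_2,\ldots$ can be realized on a probability space carrying a standard Wiener process $\{W(t),\,t\geq0\}$ for which}
\[
\sup_{0\leq t\leq1}\left|Z_n(t)-\frac{W(nt)}{\sqrt n}\right|=o_P(1).
\]
\end{itemize}

As in \cite{nas09b}, (c) means that $\Phi(Z_n)\to_d\Phi(W)$ whenever $\Phi:D[0,1]\to\mathbb{R}$ is measurable for the $\sigma$-field generated by the coordinates and is $\rho$-continuous outside a Wiener null set. Since $4/3<5/3$, the Main Theorem of \cite{nas09b} is included.

All the work on $U$-statistics is contained in the next result, which does not involve $DAN$ or Theorem A.

\head{Theorem 1.} \emph{If $\E|h(X_1,\ldots,X_m)|^{4/3}<\infty$, then}
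\begin{equation}\label{num}
\max_{m\leq k\leq n}|k(U_k-\theta)-mS_k|=o_P(\sqrt n)
\end{equation}
\emph{and}
\begin{equation}\label{den}
\E|J_n-ms_n|\longrightarrow0 .
\end{equation}

\head{Corollary 1.} \emph{If in addition $0<\E Y_1^2\leq\infty$, then}
\[
Q_n:=\frac{\sqrt n\,J_n}{mV_n}\longrightarrow_P1 .
\]

\head{Remark 3.} When $Y_1\in DAN$, Raikov's theorem says that $V_n^2/B_n^2\to_P1$ (see \cite[Lemma 3.2]{ggm}). Our corollary therefore also gives Theorem 1 and Corollary 1 of \cite{nas09b}. Likewise, (\ref{num}) gives the projection approximation of \cite{nas09a} without the logarithm in its hypothesis. Neither consequence is used below.

\section{Proofs}

For any integrable symmetric kernel $f$ of order $m$, let $U_n(f)$, $U^i_{n-1}(f)$ and $J_n(f)$ be the above statistics with $f$ in place of $h$. Write $\E f$ and $\|f\|_p$ for the mean and the $L^p$ norm of $f(X_1,\ldots,X_m)$. For each sample, $J_n(f)$ is the Euclidean length of a vector that depends linearly on $f$. Thus \emph{$J_n(\cdot)$ is a seminorm}.

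With $f_1(x)=\E f(x,X_2,\ldots,X_m)$, define
\[
f^\circ(x_1,\ldots,x_m)=f(x_1,\ldots,x_m)-\sum_{j=1}^mf_1(x_j)+(m-1)\E f .
\]
The map $f\mapsto f^\circ$ is linear. Direct integration and Jensen's inequality give
\begin{equation}\label{proj}
\E\big(f^\circ(X_1,\ldots,X_m)\mid X_1\big)=0,\qquad
\|f^\circ\|_p\leq2m\|f\|_p\quad(p=1,2).
\end{equation}

The kernel $h-h^\circ$ equals $\theta+\sum_j\tilde h_1(x_j)$. Its $U$-statistic is $\theta+mS_n/n$, and deleting $X_i$ changes this by $m(S_n/n-Y_i)/(n-1)$. Hence $J_n(h-h^\circ)=ms_n$. By linearity and the triangle inequality,
\[
k(U_k-\theta)-mS_k=kU_k(h^\circ),\qquad |J_n-ms_n|\leq J_n(h^\circ).
\]
Theorem 1 is therefore a consequence of the following two propositions, in which
\[
N_n(f):=\sqrt n\,\E|U_n(f)|+\E J_n(f).
\]

\head{Proposition 1.} \emph{If $\E|h|^{4/3}<\infty$, then $N_n(h^\circ)\to0$.}

\head{Proposition 2.} \emph{If $\E|h|^{4/3}<\infty$, then $\max_{m\leq k\leq n}k|U_k(h^\circ)|=o_P(\sqrt n)$.}

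\medskip
Both come from one estimate.

\head{Lemma 1.} \emph{Let $r$ be an integrable symmetric kernel with $\E(r(X_1,\ldots,X_m)\mid X_1)=0$. For $n\geq2m$,}
\[
N_n(r)\leq3m^2\min\big\{n^{1/2}\|r\|_1,\ n^{-1/2}\|r\|_2\big\}.
\]

\pf{Lemma 1}
Here $I,I'$ denote $m$-element subsets of $\{1,\ldots,n\}$. Let $A_i$ be the average of $r_I$ over the sets $I$ containing $i$. Then $U_n(r)$ is the arithmetic mean of $A_1,\ldots,A_n$. Sorting the sets by whether they contain $i$ gives $nU_n(r)=mA_i+(n-m)U^i_{n-1}(r)$, and so
\begin{equation}\label{rows}
J_n(r)^2=\frac{m^2(n-1)}{(n-m)^2}\sum_{i=1}^n\big(A_i-U_n(r)\big)^2
\leq\frac{4m^2}{n}\sum_{i=1}^nA_i^2 .
\end{equation}
(The equality is the usual formula for the jackknife, labelled $(*)$ in \cite{nas09b}.)

Both $\E|U_n(r)|$ and $\E|A_i|$ are at most $\|r\|_1$. Since $(\sum A_i^2)^{1/2}\leq\sum|A_i|$, we get $N_n(r)\leq(1+2m)n^{1/2}\|r\|_1$. This proves the first bound.

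For the second, assume $\|r\|_2<\infty$. If $I$ and $I'$ are disjoint, then $r_I$ and $r_{I'}$ are independent and centered. If $I\cap I'=\{i\}$, the same holds conditionally on $X_i$. Thus $\E r_Ir_{I'}=0$ unless $|I\cap I'|\geq2$, and in every case $\E r_Ir_{I'}\leq\|r\|_2^2$.

Fix $I$ and $i\in I$. By a union bound, the proportion of sets $I'$ with $|I\cap I'|\geq2$ is at most
\begin{align*}
\binom m2\frac{m(m-1)}{n(n-1)}&\leq\frac{m^4}{n^2}&&\text{among all }I',\\
(m-1)\,\frac{m-1}{n-1}&\leq\frac{m^2}{n}&&\text{among the }I'\text{ containing }i.
\end{align*}
Consequently
\[
\E U_n(r)^2\leq\frac{m^4}{n^2}\|r\|_2^2,\qquad
\E A_i^2\leq\frac{m^2}{n}\|r\|_2^2 .
\]
Now (\ref{rows}) gives $\E J_n(r)^2\leq4m^4\|r\|_2^2/n$. By the Cauchy--Schwarz inequality, $N_n(r)\leq(m^2+2m^2)n^{-1/2}\|r\|_2$.
\done

\pf{Proposition 1}
Fix $\varepsilon>0$ and put $T=\varepsilon^3n^{3/2}$. Write $h=u+v$ with $u=h\mathbf 1_{\{|h|\leq T\}}$. Then
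\[
\|u\|_2^2\leq T^{2/3}\,\E|h|^{4/3},\qquad
\|v\|_1\leq T^{-1/3}\,\E\big[|h|^{4/3}\mathbf 1_{\{|h|>T\}}\big].
\]
As $N_n$ is subadditive and $h^\circ=u^\circ+v^\circ$, Lemma 1 and (\ref{proj}) yield
\begin{align*}
N_n(h^\circ)&\leq6m^3\big(n^{-1/2}\|u\|_2+n^{1/2}\|v\|_1\big)\\
&\leq6m^3\Big(\varepsilon\big(\E|h|^{4/3}\big)^{1/2}
+\varepsilon^{-1}\E\big[|h|^{4/3}\mathbf 1_{\{|h|>T\}}\big]\Big).
\end{align*}
Let $n\to\infty$ and then $\varepsilon\to0$.
\done

\pf{Proposition 2}
Write $R_k=U_k(h^\circ)$. Let $\mathcal F_k$ be the $\sigma$-field of events determined by $(X_1,X_2,\ldots)$ and invariant under permutations of the first $k$ coordinates. By symmetry, $\E(h^\circ_I\mid\mathcal F_k)$ is the same for all $m$-element sets $I\subset\{1,\ldots,k\}$. Averaging over $I$ gives $R_k=\E(R_m\mid\mathcal F_k)$. The $\mathcal F_k$ decrease, so $(R_k)$ is a reverse martingale, and Doob's inequality gives
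\[
\PP\Big(\max_{l\leq k\leq2l}|R_k|>\lambda\Big)\leq\frac{\E|R_l|}{\lambda}
\qquad(l\geq m,\ \lambda>0).
\]
Apply this with $l=l_j:=2^jm$, $j\geq0$, and $\lambda=\varepsilon\sqrt n/(2l_j)$. Summing,
\[
\PP\Big(\max_{m\leq k\leq n}k|R_k|>\varepsilon\sqrt n\Big)
\leq\frac2\varepsilon\sum_{j:\ l_j\leq n}\sqrt{\frac{l_j}{n}}\ \Big(\sqrt{l_j}\,\E|R_{l_j}|\Big).
\]
The factor in parentheses tends to $0$ as $j\to\infty$, by Proposition 1. The geometric weights $\sqrt{l_j/n}$ have sum less than $4$, and each tends to $0$ as $n\to\infty$. So the right side tends to $0$. This proves Proposition 2, and with it Theorem 1.
\done

\pf{Corollary 1}
By the strong law, $S_n/n\to0$ and $V_n^2/n\to\E Y_1^2\in(0,\infty]$ almost surely. Hence
\begin{equation}\label{lln}
\frac{\sqrt n}{V_n}=O_P(1),\qquad
\frac{ns_n^2}{V_n^2}=\frac n{n-1}\Big(1-\frac{(S_n/n)^2}{V_n^2/n}\Big)\longrightarrow1\quad\text{a.s.}
\end{equation}
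Together with (\ref{den}), this gives
\[
Q_n=\frac{\sqrt n\,s_n}{V_n}+\frac{\sqrt n}{V_n}\cdot\frac{J_n-ms_n}{m}\longrightarrow_P1,
\]
as claimed.
\done

\pf{Main Theorem}
Take $(Y_i)$ and $W$ as in Theorem A. To place the $X_i$ on the same space, adjoin i.i.d.\ uniform variables $\xi_i$ on $(0,1)$, independent of $(Y_i)$ and $W$. Set $X_i=q(Y_i,\xi_i)$, where $q(y,\cdot)$ is the quantile function of a regular conditional law of the original $X_1$ given $\tilde h_1(X_1)=y$. These $X_i$ are i.i.d.\ with the required law, and $\tilde h_1(X_i)=Y_i$ a.s.

By Corollary 1, $\PP(Q_n>0)\to1$. On that event $Q_nZ_n(t)=k(U_k-\theta)/(mV_n)$ for $k=[nt]\geq m$. Therefore
\[
\sup_{0\leq t\leq1}\left|Q_nZ_n(t)-\frac{S_{[nt]}}{V_n}\right|
\leq\max_{0\leq k<m}\frac{|S_k|}{V_n}
+\max_{m\leq k\leq n}\frac{|k(U_k-\theta)-mS_k|}{mV_n},
\]
which is $o_P(1)$ by (\ref{num}) and (\ref{lln}). Put $W_n(t)=W(nt)/\sqrt n$, a standard Wiener process on $[0,1]$ for each $n$. Theorem A now gives $\rho(Q_nZ_n,W_n)=o_P(1)$. Since $Q_n\to_P1$,
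\[
\rho(Z_n,W_n)\leq Q_n^{-1}\rho(Q_nZ_n,W_n)+|Q_n^{-1}-1|\sup_{0\leq t\leq1}|W_n(t)|=o_P(1).
\]
This is (d).

Part (c) follows by the usual mapping argument. Given $\Phi$ as in (c) and $\varepsilon>0$, let $G_\delta$ consist of those $w\in C[0,1]$ for which $\Phi$ oscillates by more than $\varepsilon$ on $\{x\in D[0,1]:\rho(x,w)<\delta\}$. The sets $G_\delta$ are open in $C[0,1]$ and decrease to a Wiener null set as $\delta\downarrow0$. Moreover,
\[
\PP\big(|\Phi(Z_n)-\Phi(W_n)|>\varepsilon\big)
\leq\PP\big(\rho(Z_n,W_n)\geq\delta\big)+\PP(W_1\in G_\delta).
\]
Let $n\to\infty$ and then $\delta\to0$. This proves (c), because the law of $\Phi(Z_n)$ does not depend on the probability space. The choice $\Phi(x)=x(t_0)$ gives (b).
\done

\head{Example.} Condition (a) is strictly weaker than the hypothesis of \cite{nas09b}. Let the $X_i$ be uniform on $(0,1)$ and take $h(x,y)=x+y+\{x+y\}^{-2/3}$, where $\{\cdot\}$ is the fractional part and the last term is $0$ when $x+y$ is an integer. For each $x$, the variable $\{x+X_2\}$ is uniform. Hence $\theta=4$, $\tilde h_1(x)=x-1/2$, and $\E|h|^p<\infty$ exactly when $p<3/2$. Conclusions (b)--(d) hold, although $\E|h|^{5/3}=\infty$.

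\end{document}
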